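# On Reaching Non-Supported Pareto Points with Perturbed Weighted Sums of Gaussian Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted sums miss the concave parts of a Pareto front. We bound the depth of these parts, and show how to approximate them, when a fixed number of linear objectives have independent standard Gaussian coefficients. The decision space is an arbitrary compact set of diameter at most $D$ and Gaussian width $W\ge 2D$. With high probability the set of feasible costs is convex up to an additive error of $D^2/W$ times a power of $\log(W/D)$. The whole front is approximated to this accuracy by $\mathrm{poly}(W/D)$ calls to an exact optimizer of weighted sums, perturbed by noise and a quadratic penalty. For every exponentially large subset of $\{0,1\}^n$, the calls are linear optimizations and the error is polylogarithmic in $n$. Over general decision spaces the bound is optimal up to the logarithmic factor, even for strategies making $\exp(c(W/D)^2)$ calls, while unperturbed weighted sums can err by order $D$.

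**Keywords:** multi-criteria optimization, weighted sum, non-supported solution, random projection, duality gap

## 1 Introduction

For many combinatorial problems we have a good solver for one objective and no comparable tool for several. The usual remedy is to run the solver on weighted sums of the objectives. This returns only *supported* solutions, whose costs lie on the boundary of the convex hull of all feasible costs. In the worst case they represent the Pareto front poorly.

Legriel, Cotton and Maler [LCM11] argued that the obstacle is less serious than it appears. A noisy search that records everything it visits has a positive probability of meeting any Pareto point. On random quadratic assignment instances their search did find non-supported points, and it outperformed the weighted infinity norm, which is designed to reach them. A positive probability can be exponentially small, so two questions remain. How far from convex is the front of a random problem? And can polynomially many single-criterion optimizations recover what weighted sums miss?

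We answer both questions for linear objectives with independent standard Gaussian coefficients over an *arbitrary* compact decision space. Let $D$ bound the diameter of the space, so that the cost difference of two fixed solutions has standard deviation at most $D$. Let $W\ge 2D$ be the expected optimum of one objective. For a fixed number of objectives, and ignoring powers of $\log(W/D)$, we prove the following.

1. With high probability every point of the convex hull is within $D^2/W$ of a feasible cost. Points deeper inside the hull are matched far more precisely.
2. These solutions can be found with $\mathrm{poly}(W/D)$ calls to an exact optimizer of perturbed weighted sums.
3. On some spaces, with constant probability, unperturbed weighted sums err by order $D$. On others, no strategy with $\exp(c(W/D)^2)$ calls improves on the order $D^2/W$.

For instance, take any family of $2^{\Omega(n)}$ subsets of $n$ items. Each objective ranges over an interval of length $\Theta(n)$, yet the front is convex up to the cost of polylogarithmically many items. Bounds of this kind are familiar for separable problems and for spanning trees, where solutions can be modified locally. Here the solutions may be pairwise far apart and related in no way.

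Section 2 fixes the model and discusses earlier work. Section 3 shows how to make a single-criterion optimizer produce many nearly orthogonal, nearly optimal solutions. Section 4 builds the multi-criteria strategy and proves the main theorem, and Section 5 applies it to standard problems. The lower bounds are proved in the Appendix.

## 2 Background

### 2.1 Multicriteria Optimization

We maximize all objectives. Since the data are symmetric, this is only a convention. A *Gaussian* vector or matrix has independent $N(0,1)$ entries, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Gaussian Problem)** *Let the decision space $X\subset\mathbb R^n$ be a compact set of diameter at most $D$. The cost function is $f(x)=Ax$, where $A$ is a Gaussian $d\times n$ matrix. We write $O=f(X)$ for the set of feasible costs and $\bar O$ for its convex hull. We put*
$$M(u)=\max_{x\in X}\langle u,x\rangle,\qquad W=\mathbb E\,M(g)\quad(g\text{ Gaussian}).$$

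**Definition 2 (Error)** *The error of $Y\subseteq X$, or additive $\epsilon$-indicator, is*
$$\sup_{x\in X}\ \inf_{y\in Y}\ \max_j\,\big(f^j(x)-f^j(y)\big).$$

Discarding the dominated points of a finite set $Y$ does not change its error.

**Definition 3 (Optimizer)** *A call to the optimizer specifies $a,y\in\mathbb R^n$ and $\lambda\ge0$. It returns a maximizer over $X$ of $\langle a,x\rangle-\lambda\|x-y\|^2$. A strategy knows $A$, accesses $X$ only through calls, and outputs finitely many points of $X$.*

If $X\subseteq\{0,1\}^n$, or if all points of $X$ have the same norm, then $\|x-y\|^2$ is affine on $X$. A call is then an ordinary instance of the single-criterion problem, with coefficients of either sign.

### 2.2 Gaussian Inequalities

We use two standard facts. Gaussian vectors $g,g'$ are *$\rho$-correlated* if $g'=\rho g+\sqrt{1-\rho^2}\,g''$ with $g''$ Gaussian and independent of $g$.

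*Concentration* [Led01]. If $F$ is 1-Lipschitz, then $\mathbb E e^{t(F(g)-\mathbb EF)}\le e^{t^2/2}$. Hence a deviation of $a$ in a given direction has probability at most $e^{-a^2/2}$.

*Hypercontractivity and its reverse* [Nel73, Bor82]. If $F,G\ge0$ and $g,g'$ are $\rho$-correlated with $0\le\rho<1$, then
$$\big(\mathbb EF^{1-\rho}\,\mathbb EG^{1-\rho}\big)^{\frac1{1-\rho}}\ \le\ \mathbb E\,F(g)G(g')\ \le\ \big(\mathbb EF^{1+\rho}\,\mathbb EG^{1+\rho}\big)^{\frac1{1+\rho}}.\tag{1}$$
When $F,G\le1$ and $\rho\le1/2$, the left side is at least $(\mathbb EF\,\mathbb EG)^2$.

### 2.3 Related Work

Weighted sums suffice to approximate the convex hull of a front [DY08, DDY16]. For the front itself they guarantee only a factor $d$ in minimization problems [BRTV22]. The general approximation schemes [PY00] and their smoothed counterparts [ANRV07] use stronger subroutines, which handle side constraints or prescribed objective values.

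Classical bounds on non-convexity rely on structure. The Shapley–Folkman theorem covers Minkowski sums [Sta69, AE76], and exchange arguments cover spanning trees [RG96]. For the full cube with random data, very small gaps are known [Lue82, DF89, BDHT21], and the subset sums are very dense [Lue98]. In their own settings these results are sharper than ours. Their proofs change a few coordinates of a solution, which is impossible in a general decision space.

For arbitrary $X$, Milman's form of Dvoretzky's theorem [Mil71] says that $\bar O$ is a ball of radius $W$ up to an error of order $D\sqrt d$. Our theorem concerns $O$ itself, at the smaller scale $D^2/W$. At that scale the hull need not be round.

The closest techniques come from the study of multiple peaks. Chatterjee [Cha08] and Ding, Eldan and Zhai [DEZ15] find many nearly orthogonal near-maximizers of a Gaussian field whose maximum is superconcentrated. From them we take the idea of re-optimizing under a little fresh noise. We need no superconcentration, because we search for a center and a scale at which orthogonality holds. Centers of this kind appear in Subag's work on spin glasses [Sub18], and trading width against radius is familiar from generic chaining [Tal05]. Sampling by perturbed optimization is known as perturb-and-MAP [PaY11]. The Fourier estimate in Proposition 5 follows the second-moment method for random projections [Kau68, DF84].

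## 3 Perturbing Single-Criterion Optimizers

### 3.1 Conventions

The strategy is given $D$, a number $\kappa\ge2$ with $\kappa\le W/D\le2\kappa$, a precision $\tau\in(0,D]$ and a failure probability $p\in(0,1/2]$. Put
$$B=d\,\log\frac{\kappa D}{\tau p},\qquad L=C_0\sqrt B,$$
where $C_0$ is a large absolute constant. Then $\sqrt d\le L$, and $L$ exceeds any absolute constant that we need.

After one call that does not depend on $A$, we translate and rescale so that $0\in X$ and $D=1$. Translation shifts all costs by the same vector. Now $\|x\|\le1$ on $X$, so $M$ is 1-Lipschitz. We assume $\kappa\ge L^{39}$. The other case is trivial and is treated in the proof of Theorem 1. The parameters are
$$\eta=L^{-6},\qquad \rho=\eta/4,\qquad \mu=e^{-4L^8},\qquad k=L^{17},$$
$$\varepsilon=L^{18}/\kappa,\qquad \Lambda=\varepsilon W\in[L^{18},2L^{18}],\qquad \Delta=6L^{36}/\kappa,$$
$$P=\kappa^2/\tau,\qquad J=P^{3d+2}/p,\qquad R=\lceil JP^7\rceil,\qquad N=\lceil P^{2d+7}J^2R^2\rceil .$$

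Call a quantity *polynomial* if it is at most $e^{CB}$, and a probability *negligible* if it is at most $e^{CB-cL^2}$. Here $c,C>0$ are absolute constants independent of $C_0$. The numbers $P^d,J,R,N$ are polynomial, and $e^{-P}$ is negligible. A sum of polynomially many negligible probabilities is negligible, and so is below $p/2$ once $C_0$ is large.

### 3.2 The Response to Noise

Noise of size $\sigma$ raises the optimum by about $\sigma^2W/2$. This increment is much better concentrated than the optimum itself.

**Proposition 1 (Response)** *Let $u,g$ be independent Gaussian vectors and let $\sigma>0$. Then*
$$Z=M(u+\sigma g)-M(u)-\big(\sqrt{1+\sigma^2}-1\big)W$$
*satisfies $\mathbb Ee^{tZ}\le e^{2\sigma^2t^2}$. Except with negligible probability, $|Z|$ and $|\mathbb E[Z\mid u]|$ are at most $2\sigma L$.*

**Proof** We use the rotation argument of Maurey and Pisier [Pis86]. Let $u_\beta=u\cos\beta+g\sin\beta$ and $\alpha=\arctan\sigma\le\sigma$. By homogeneity,
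$$Z=\big(\sqrt{1+\sigma^2}-1\big)\big(M(u_\alpha)-W\big)+\int_0^\alpha\langle\nabla M(u_\beta),\dot u_\beta\rangle\,d\beta .$$
Each term has moment generating function at most $e^{\sigma^2t^2/2}$. For the first this is concentration. For the second it follows from Jensen's inequality, since $\dot u_\beta$ is Gaussian and independent of $u_\beta$, and $\|\nabla M\|\le1$. Cauchy–Schwarz gives the bound for $Z$, and Jensen's inequality gives the same bound for $\mathbb E[Z\mid u]$. ∎

Fix an objective $u$. The *deficit* of $x$ is $M(u)-\langle u,x\rangle$. Put
$$b(x)=\frac{\langle u,x\rangle-M(u)}{\varepsilon}\le0,\qquad \Psi_j=\mathbb E_g\max_{x\in X}\big[b(x)+j\langle g,x\rangle\big].$$
Call $u$ *typical* if
$$\Psi_1\ge0.4\Lambda\qquad\text{and}\qquad\Psi_2\le2\Lambda+4L.\tag{2}$$
By Proposition 1 with $\sigma=\varepsilon$ and $\sigma=2\varepsilon$, a Gaussian $u$ is typical except with negligible probability. For the rest of this section $u$ is fixed and typical.

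### 3.3 Centering

A *state* is a center $y\in\mathbb R^n$ together with a radius $r>0$. Given a state and a noise vector $g$, one call returns a maximizer $z(g)$ in
$$V(g)=\max_{x\in X}\big[b(x)+\langle g,x\rangle-\mathrm{pen}(x)\big],\qquad \mathrm{pen}(x)=k\Big(\frac{\|x-y\|^2}{r}+r\Big).$$
The maximizer is unique for almost every $g$, because it is a subgradient of the convex function $V$. We call $z(g)$ a *sample* and write $\varphi(g)=z(g)-y$. The sample, and also its noise, is *far* if $\|\varphi\|>2r$ and *near* if $\|\varphi\|<r/2$.

**Definition 4 (Batch)** *A batch with seed $h$ consists of the $N$ samples $z_i=y+\varphi_i$ obtained from the noises*
$$g_i=\sqrt\rho\,h+\sqrt{1-\rho}\,\xi_i,$$
*where the $\xi_i$ are fresh Gaussian vectors. Unless stated otherwise, $h$ is also a fresh Gaussian vector. If $r\le1/P$, the batch is regular when it has no far sample. If $r>1/P$, it is regular when it has no far or near sample and $|\cos(\varphi_i,\varphi_j)|\le\eta$ for all $i\ne j$.*

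**Definition 5 (Centering)** *Start from $(y,r)=(0,1)$ and perform at most $P^2$ rounds. In each round draw $\lceil P^5\rceil$ independent batches. Stop if all are regular. Otherwise make the first applicable move:*

1. *If some sample is far, double $r$.*
2. *If some sample is near, halve $r$.*
3. *Take $i\ne j$ in one batch and a sign $\varsigma$ with $\varsigma\cos(\varphi_i,\varphi_j)>\eta$. Add $(\eta r/8)\,\varsigma\varphi_i/\|\varphi_i\|$ to $y$.*

We show that every move increases the potential $\Phi=\mathbb E\,V(g)$. Move 3 needs some preparation, because it is triggered by two *correlated* noises.

**Proposition 2 (Correlated Pairs)** *Let $v$ be a measurable map from a set $U\subseteq\mathbb R^n$ to the unit sphere, and let $\varsigma=\pm1$. For $g\in U$ put*
$$E(g)=\{g''\in U:\ \varsigma\langle v(g),v(g'')\rangle\ge\eta/4\},$$
*and call $g$ light if $E(g)$ has Gaussian measure below $\mu$. For $\rho$-correlated $g,g'$,*
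$$\Pr\big[g\text{ is light},\ g'\in U,\ \varsigma\langle v(g),v(g')\rangle>\eta\big]\le2e^{-L^2/4}.$$

**Proof** Let $\beta=L^8$ and $m=1+\rho$. For an independent Gaussian vector $a$ define
$$F_a=\mathbf 1_{\rm light}\,e^{\sqrt\beta\langle a,v\rangle},\qquad G_a=\mathbf 1_U\,e^{\varsigma\sqrt\beta\langle a,v\rangle}.$$
Let $I$ be the indicator that $g$ is light and $g'\in U$, and let $T=\varsigma\langle v(g),v(g')\rangle$. Then $\mathbb E_aF_a(g)G_a(g')=Ie^{\beta(1+T)}$. By (1) and Jensen's inequality,
$$\mathbb E\,Ie^{\beta(1+T)}\le\big(\mathbb E_a[\mathbb EF_a^m\,\mathbb EG_a^m]\big)^{1/m}\le\Big(e^{m^2\beta}\big(e^{m^2\beta\eta/4}+\mu e^{m^2\beta}\big)\Big)^{1/m}.$$
In the last step the two noises are independent. We integrated over $a$ first and then used lightness. Since $\mu e^{m^2\beta}\le1$, we get
$$\mathbb E\,Ie^{\beta T}\le2e^{\beta\rho+m\beta\eta/4}\le2e^{3\beta\eta/4}.$$
Markov's inequality and $\beta\eta=L^2$ finish the proof. ∎

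**Proposition 3 (Centering Succeeds)** *Except with negligible probability, centering stops in a state where a batch is regular with probability at least $1/2$, and where*
$$\Phi\ge\Psi_1-2k,\qquad \frac1{2P}\le r\le2,\qquad\|y\|\le2.\tag{3}$$

**Proof** Given the current state, each of the following events has negligible probability. We exclude them in every round.

- A far sample is drawn although the far noises have measure below $\mu$, or likewise for near.
- No far sample is drawn although the far noises have measure above $P^{-4}$.
- Two noises of one batch realize the event of Proposition 2 for some sign. Here $U$ is the set of noises that are neither far nor near, and $v=\varphi/\|\varphi\|$.
- All batches are regular although a batch is regular with probability below $1/2$.

Initially $\mathrm{pen}\le2k$, so $\Phi\ge\Psi_1-2k$. In every state $\Phi\le\Psi_1-\min_X\mathrm{pen}$. Thus $\Phi\ge\Psi_1-2k$ forces $\|x-y\|^2/r+r\le2$ for some $x\in X$, and hence $r\le2$ and $\|y\|\le2$. The radius is halved only when $r>1/P$. It therefore suffices to show that a move from a state satisfying (3) raises $\Phi$ by at least $r$. Then (3) persists and there are at most $4kP<P^2-1$ moves.

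Let $\Gamma$ be the old penalty minus the new one, and let $V'$ be the new value function. For any $g,g'$, write $z=z(g)$ and $z'=z(g')$. We have $V'(g)\ge V(g')+\langle g-g',z'\rangle+\Gamma(z')$ and $V(g')\ge V(g)+\langle g'-g,z\rangle$. Hence
$$V'(g)-V(g)\ \ge\ \Gamma(z')-\|g-g'\|\,\|z-z'\|.\tag{4}$$

Each move has a witness set $E$ of measure at least $\mu$. For Move 1 it is the set of far noises, for Move 2 the set of near noises, and for Move 3 it is $E(g_i)$. The function $\mathrm{dist}(g,E)$ is 1-Lipschitz and vanishes with probability at least $\mu$. Its mean is therefore at most $\sqrt{2\log(1/\mu)}<3L^4$. So outside a set of measure $e^{-L^8/2}\le P^{-4}$, there is $g'\in E$ with $\|g-g'\|\le4L^4$. We claim that $V'(g)-V(g)\ge4r$ outside a set of measure $2P^{-4}$.

*Move 1.* At distance $\ell>2r$ from $y$ we have $\Gamma=k(\ell^2/(2r)-r)\ge k\ell/2$. If $g$ is far, apply (4) with $g'=g$. Otherwise take $g'\in E$ as above and let $\ell=\|\varphi(g')\|$. Then $\|z-z'\|\le2\ell$, and (4) gives at least $k\ell/2-8L^4\ell\ge4r$.

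*Moves 2 and 3.* No far sample was drawn, so the far noises have measure at most $P^{-4}$ and we may suppose that $g$ is not far. Then $\|z-z'\|\le4r$. For Move 2,
$$\Gamma(z')=k\big(r/2-\|\varphi(g')\|^2/r\big)\ge kr/4.$$
For Move 3 the center moves by $\ell=\eta r/8$ along a unit vector $e$, and $\langle e,\varphi(g')\rangle\ge(\eta/4)(r/2)=\ell$. Hence
$$\Gamma(z')=\frac kr\big(2\ell\langle e,\varphi(g')\rangle-\ell^2\big)\ge\frac{k\ell^2}{r}=\frac{L^5r}{64}.$$
In both cases (4) gives at least $L^5r/64-16L^4r\ge4r$. This proves the claim.

On the exceptional set, $V'-V\ge-P^2$, because the new penalty is at most $k(32P+4)\le P^2$. So $\Phi$ rises by at least $2r-2P^{-2}\ge r$. ∎

Centering loses little potential, so the samples remain nearly optimal and strongly correlated with their seed. Let $\mathcal G$ be the set of multiples of $1/(2P)$ in $[L^{14},L^{16}]$.

**Proposition 4 (Useful Batches)** *For every state as in Proposition 3 there are $\chi\in\mathcal G$ and $a\in[0,\Delta]$ such that a batch is useful with probability at least $P^{-3}$. Here useful means that the batch is regular and that at least $N/P^3$ of its samples satisfy*
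$$|\langle h,\varphi_i\rangle-\chi|\le\frac1{2P},\qquad|\mathrm{deficit}(z_i)-a|\le\frac1P.\tag{5}$$

**Proof** By concentration, (2) and (3), except with negligible probability every sample satisfies
$$b(z_i)+\langle g_i,z_i\rangle\ge V(g_i)\ge\Phi-L\ge\Lambda/4,$$
$$b(z_i)+2\langle g_i,z_i\rangle\le\Psi_2+2L\le3\Lambda .$$
As $b\le0$, these inequalities give $\Lambda/4\le\langle g_i,z_i\rangle\le3\Lambda$ and $b(z_i)\ge-3\Lambda$. The deficit is thus at most $3\varepsilon\Lambda\le\Delta$.

Write $h=\sqrt\rho\,g_i+\sqrt{1-\rho}\,h_i$ with $h_i$ Gaussian and independent of $g_i$. Except with negligible probability, $|\langle g_i,y\rangle|\le2L$ and $|\langle h_i,\varphi_i\rangle|\le3L$. Since $\sqrt\rho=1/(2L^3)$, it follows that $\langle h,\varphi_i\rangle\in[L^{14},L^{16}]$.

With probability at least $1/3$, the batch is regular and all its samples obey these bounds. The possible pairs $(\langle h,\varphi_i\rangle,\mathrm{deficit}(z_i))$ are covered by at most $P^3/3$ cells of the form (5). Every such batch has a cell containing at least $N/P^3$ samples. Some fixed cell plays this role with probability at least $P^{-3}$. ∎

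## 4 Multicriteria Strategies

Centering looks at a single weighted sum, so the orthogonal combinations of the objectives remain fresh. We steer the samples in those directions by correlating the seed with them. Near-orthogonality then makes some sample hit each small target.

**Definition 6 (Strategy $\mathcal S$)** *Append an artificial Gaussian row to $A$, obtaining $\tilde A$. Let $\Theta$ be a $1/(4\kappa)$-net of the unit sphere of $\mathbb R^{d+1}$, of size at most $(1+8\kappa)^{d+1}\le P^{d+1}$. For each weight vector $\theta\in\Theta$, restart and do the following.*

1. *Complete $\theta$ to an orthonormal basis $\theta,\theta^1,\dots,\theta^d$. Put $u=\tilde A^{\mathsf T}\theta$, and let $w$ be the matrix with rows $w_j=\tilde A^{\mathsf T}\theta^j$.*
2. *Run centering for $u$.*
3. *For each $\chi\in\mathcal G$ and each target $t\in P^{-1}\mathbb Z^d\cap[-13L,13L]^d$, put $s=t/\chi$. Draw $R$ batches with seeds $h=w^{\mathsf T}s+\sqrt{1-\|s\|^2}\,\zeta$, using a fresh Gaussian $\zeta$ for each batch.*

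*Output the set $Y$ of all samples. If $\kappa<L^{39}$, output $Y=\{0\}$ instead.*

Note that $\|s\|\le1/2$ and that there are at most $P^{2d}$ targets. Every call optimizes a weighted sum of the objectives, with weights of either sign, plus noise and minus a penalty.

**Theorem 1 (Efficiency of $\mathcal S$)** *There is an absolute constant $C$ with the following property. Consider any Gaussian problem, and let $2\le\kappa\le W/D\le2\kappa$, $0<\tau\le D$ and $0<p\le1/2$. Put*
$$\delta=C\Big(d\log\frac{\kappa D}{\tau p}\Big)^{40}\,\frac{D^2}{W}.$$
*Strategy $\mathcal S$ makes at most $(\kappa D/(\tau p))^{Cd}$ calls. With probability at least $1-p$ over $A$ and the random choices of $\mathcal S$:*

1. *every point of $\bar O$ is within $\delta$ of $f(Y)$, so $Y$ has error at most $\delta$;*
2. *every point of $\bar O$ at distance more than $\delta$ from the boundary of $\bar O$ is within $\tau$ of $f(Y)$.*

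For the first statement alone one takes $\tau=D$. The proof uses three more propositions.

**Proposition 5 (Hitting a Window)** *Let $v_1,\dots,v_K$, with $K\ge1/\eta$, have norms in $[1/4,2]$ and pairwise cosines in $[-\eta,\eta]$. Let $|o_i|\le1$ and let $g$ be Gaussian. With probability at least $1-CP(K^{-1/2}+e^{-cL^2})$, at least $K/P^2$ of the numbers $T_i=\langle g,v_i\rangle+o_i$ lie in $[-1/P,1/P]$.*

**Proof** Let $\psi(a)=P\max(0,1-P|a|)$ and $Q=\frac1K\sum_i\psi(T_i)$. On $[-1,1]$ the density of each $T_i$ is at least an absolute constant $c_0>0$, so $\mathbb EQ\ge c_0$. The Fourier transform of $\psi$ satisfies $0\le\hat\psi\le1$ and $\frac1{2\pi}\int\hat\psi=P$. We have
$$Q=\frac1{2\pi}\int\hat\psi(t)H(t)\,dt,\qquad H(t)=\frac1K\sum_i\cos(tT_i).$$
Split $Q=Q_1+Q_2$ according to $|t|\le L$ and $|t|>L$.

For $i\neq j$ we have $\|v_i-v_j\|^2\ge1/10$. Therefore
$$\mathbb EH(t)^2\le\mathbb E\Big|\frac1K\sum_j e^{\mathrm itT_j}\Big|^2\le\frac1K+e^{-t^2/20},$$
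and $\mathbb E|Q_2|\le\vartheta:=P(K^{-1/2}+e^{-L^2/40})$. We may assume $\vartheta\le c_0/4$, since otherwise the statement is empty. Then $\mathbb EQ_1\ge3c_0/4$ and $\Pr[|Q_2|>c_0/4]\le4\vartheta/c_0$.

Near-orthogonality gives $\|\nabla_gH(t)\|^2\le t^2(4/K+4\eta)\le8\eta t^2$. So $Q_1$ is Lipschitz in $g$ with constant $\sqrt{8\eta}\,L^2/(2\pi)\le1/L$, and $\Pr[Q_1<c_0/2]\le e^{-cL^2}$.

Outside these two events $Q\ge c_0/4$. Since $\psi\le P$, at least $c_0K/(4P)\ge K/P^2$ of the $T_i$ lie in the window. ∎

Fix $\theta\in\Theta$. For $q\in\mathbb R^{d+1}$, define its *deficit* to be $M(u)-\langle\theta,q\rangle$ and its *lateral part* to be $q'=(\langle\theta^j,q\rangle)_{j\le d}$. For $q=\tilde Ax$ these are the deficit of $x$ and the vector $wx$.

**Proposition 6 (Covering a Patch)** *Except with probability $p/2$ plus a negligible term, the following holds for every $\theta\in\Theta$. There is $a_\theta\in[0,\Delta]$ such that every $q$ with deficit $a_\theta$ and $\|q'\|_\infty\le10L$ is within $\tau/\kappa$ of $\tilde AY$.*

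**Proof** Fix $\theta$. Condition on a typical $u$ and on a successful centering. The matrix $w$ is independent of both, so it is still Gaussian. Take $\chi$ and $a_\theta=a$ from Proposition 4. Fix a target $t$ and put $s=t/\chi$. Each seed in Step 3 is marginally Gaussian, so each batch is useful with probability at least $P^{-3}$.

*Some batch is useful.* Let $G(h)$ be the probability that a batch with seed $h$ is useful. Let $F$ be the indicator of $\Pr[\text{useful}\mid w]<1/(JP^6)$. If $s=0$, then $F=0$. Otherwise $F$ is a function of $w^{\mathsf T}s/\|s\|$, which is $\|s\|$-correlated with $h$. The lower bound in (1) gives
$$\frac{\mathbb EF}{JP^6}\ \ge\ \mathbb E\,FG\ \ge\ (\mathbb EF)^2P^{-6},$$
so $\mathbb EF\le1/J$. Given $w$, the $R$ batches are independent. Hence one of them is useful except with probability $1/J+e^{-P}$.

*A useful batch hits the target.* Consider one batch and put $w^*=w-sh^{\mathsf T}$. This matrix is independent of $(h,\xi_1,\dots,\xi_N)$, and its columns are independent with covariance $I-ss^{\mathsf T}$. Condition on values of $h$ and the $\xi_i$ for which the batch is useful. For the samples satisfying (5),
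$$w\varphi_i-t=w^*\varphi_i+s\big(\langle h,\varphi_i\rangle-\chi\big),$$
and the last term has norm at most $1/(4P)\le r$. Work in an orthonormal basis of $\mathbb R^d$ that diagonalizes $ss^{\mathsf T}$. The rows of $w^*$ are then independent Gaussian vectors multiplied by numbers $\sigma_j\in[\sqrt3/2,1]$.

If $r\le1/P$, then $\|\varphi_i\|\le2/P$. Any one of these samples has $\|w\varphi_i-t\|\le3L^2/P$, except with negligible probability.

If $r>1/P$, apply Proposition 5 to the rows in turn, with vectors $\sigma_j\varphi_i/r$. Each time keep only the samples that hit the window. As long as no application fails, at least $N/P^{2d+3}\ge(P^2JR)^2$ samples remain. So, except with probability $1/(JR)$ plus a negligible term, some sample has
$$\|w\varphi_i-t\|\le\sqrt d\,r/P\le3L^2/P.$$

*Union bound.* Summing over the $R$ batches, the pair $(\theta,t)$ fails with probability at most $2/J$ plus a negligible term. There are at most $P^{3d+1}$ pairs, and $2P^{3d+1}/J\le p/2$. Also $\|wy\|_\infty\le2L$ except with negligible probability.

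Given $q$, take the target nearest to $q'-wy$. The sample $z$ that hits this target satisfies $\|\tilde Az-q\|\le5L^2/P\le\tau/\kappa$. ∎

It remains to see that these patches follow the entire boundary of $\tilde O=\mathrm{conv}(\tilde AX)$.

**Proposition 7 (Location of the Boundary)** *Except with negligible probability, the following holds for all $\theta\in\Theta$ and $\sigma\in\{L/\kappa,\,L^{38}/\kappa\}$. Let $\nu$ be a unit vector with $\|\nu-\theta\|\le\sigma/(4L)$, and let $q$ maximize $\langle\nu,\cdot\rangle$ on $\tilde O$. Then $q$ has deficit at most $6\sigma^2\kappa$, and $\|q'\|_\infty\le9\sigma\kappa$.*

**Proof** By Proposition 1 we may assume that for all $j$,
$$M(u\pm\sigma w_j)-M(u)\le\sigma^2\kappa+2\sigma L\le3\sigma^2\kappa.$$
A point of $\tilde O$ with deficit $e$ therefore has all lateral coordinates at most $3\sigma\kappa+e/\sigma$ in absolute value.

In the basis of Step 1, $\nu$ is a positive multiple of $(1,s)$ with $\|s\|_1\le\sigma/2$. Let $e$ be the deficit of $q$. Comparing $q$ with a point $q_*\in\tilde O$ of deficit zero gives
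$$e\le\langle s,q'-q_*'\rangle\le\frac\sigma2\Big(6\sigma\kappa+\frac e\sigma\Big).$$
Thus $e\le6\sigma^2\kappa$, and the lateral bound follows. ∎

**Proof of Theorem 1** The number of calls is polynomial by construction. We prove the two statements with $\delta=L^{80}/W$.

Suppose first that $\kappa<L^{39}$. Except with negligible probability, every $x\in X$ has
$$\|Ax\|\le\sqrt d\,(W+L)\le3L^{40}\le\delta.$$
Then Statement 1 holds and Statement 2 is vacuous.

Now let $\kappa\ge L^{39}$. With probability at least $1-p$, the conclusions of Propositions 6 and 7 both hold. Let $o\in\bar O$. The highest point $q$ of $\tilde O$ above $o$ is a boundary point, so it maximizes $\langle\nu,\cdot\rangle$ for some unit vector $\nu$. Choose $\theta\in\Theta$ with $\|\nu-\theta\|\le1/(4\kappa)$. Proposition 7 with $\sigma=L/\kappa$ shows that $q$ has deficit in $[0,\Delta]$ and that $\|q'\|_\infty\le9L$. By Proposition 6, $q$ is within $\Delta+\tau/\kappa\le\delta$ of $\tilde AY$. Dropping the last coordinate proves Statement 1.

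For Statement 2, let $e_{d+1}$ be the last coordinate vector. Suppose that $|\langle\theta,e_{d+1}\rangle|\ge\Delta$. Moving $q$ by at most $1$ along $e_{d+1}$ makes its deficit exactly $a_\theta$ and keeps $\|q'\|_\infty\le10L$. The new point still projects to $o$, so $o$ is within $\tau$ of $f(Y)$.

Otherwise $\nu=\bar\nu\cos\alpha+e_{d+1}\sin\alpha$, where $\bar\nu$ is a unit vector of $\mathbb R^d$, $\cos\alpha>0$ and $|\sin\alpha|\le2\Delta$. Then $\|\bar\nu-\theta\|\le4\Delta$. Let $\bar q$ maximize $\langle\bar\nu,\cdot\rangle$ on $\tilde O$. Proposition 7 with $\sigma=L^{38}/\kappa$ applies to both $q$ and $\bar q$, and gives $\|\bar q-q\|\le20L^{39}$. Since $\langle\nu,\bar q-q\rangle\le0$,
$$\langle\bar\nu,\bar q-q\rangle\le20L^{39}|\tan\alpha|\le80L^{39}\Delta\le\delta .$$
The left side is the distance from $o$ to a supporting hyperplane of $\bar O$. So in this case $o$ is within $\delta$ of the boundary. ∎

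The strategy can be made universal with respect to $W$. Run it for $\kappa=2,4,8,\dots$ and keep all samples. Both guarantees survive the addition of points, and the run with the correct $\kappa$ is complete after polynomially many calls.

The scale $D^2/W$ cannot be improved, either as a bound on non-convexity or as the error of an efficient strategy. Nor can the perturbations be omitted.

**Theorem 2 (Optimality)** *There is an absolute constant $c>0$ such that the following hold for $d=2$, $D=3$ and arbitrarily large $W$.*

1. *There is a compact $X$ for which, with probability at least $c$, some point of $\bar O$ is at distance at least $cD^2/W$ from $O$, and the set of all optima of all nonzero weighted sums has error at least $cD$.*
2. *For every randomized strategy making at most $\exp(c(W/D)^2)$ calls, there are a compact $X$ and an optimizer for it on which the output has error at least $cD^2/W$ with probability at least $c$.*

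## 5 Applications

In this section $d$ is fixed, $n$ is large, $\tau=D$ and $p=1/n$.

### 5.1 Zero-One Problems

**Corollary 1 (Large Families)** *Fix $\gamma>0$, and let $X\subseteq\{0,1\}^n$ have at least $2^{\gamma n}$ elements. For Gaussian objectives, $n^{O(d)}$ linear optimizations over $X$ produce a set $Y$ such that, with probability at least $1-1/n$, every point of $\bar O$ is within $O(\log^{40}n)$ of $f(Y)$.*

**Proof** Take $D=\sqrt n$. By the Sauer–Shelah lemma [Sau72], $X$ realizes all patterns on some set of $\Omega(n)$ coordinates. Choose a solution according to the signs of $g$ on those coordinates alone. The other coordinates contribute zero in expectation, so $W=\Omega(n)$. Theorem 1 now applies. ∎

The same conclusion holds for tours of the complete graph on $n$ vertices and for $n\times n$ assignments. There one can take $D=\sqrt{2n}$, and a greedy construction gives $W=\Omega(n)$.

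Theorem 1 also controls other ways of combining the objectives. For any 1-Lipschitz utility, such as a normalized weighted infinity norm, the best point of $Y$ is within $\delta$ of optimal. For side constraints $f^j\ge t_j$ with $j\ge2$, the Lagrangian bound on $f^1$ is its maximum over the points of $\bar O$ that satisfy them. Whenever such points exist, some $y\in Y$ comes within $\delta$ of this bound and violates each constraint by at most $\delta$.

### 5.2 Multi-objective QAP

Let $T$ be an $n\times n$ distance matrix, and represent a permutation $\pi$ by $x_\pi=(T_{\pi(i)\pi(j)})_{i,j}$. Gaussian flow matrices define a Gaussian problem. Giving the flows a common mean merely translates the costs. All $x_\pi$ have the same norm, so every call of $\mathcal S$ is a single-criterion QAP with the same distances.

Suppose the entries of $T$ are independent and uniform on $[0,1]$, and take $D=n$. A greedy choice gives $2^n$ permutations that pairwise differ in at least $n/2$ places. By the bounded differences inequality, their vectors are pairwise $\Omega(n)$ apart except with probability $e^{-\Omega(n^2)}$. Sudakov's inequality says that $m$ points at mutual distance at least $\ell$ force $W\ge c\ell\sqrt{\log m}$. Hence $W=\Omega(n^{3/2})$.

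With high probability, then, $\mathcal S$ approximates the entire front with relative error $\delta/W=O(\log^{40}n/n)$.

## 6 Conclusion

For Gaussian objectives, the concave parts of a Pareto front have depth at most $D^2/W$, up to logarithmic factors, whatever the decision space. Perturbed weighted sums reach this accuracy with polynomially many calls. This gives a quantitative basis for the use of noise and a Pareto filter advocated in [LCM11].

The result is asymptotic. We have not tried to reduce the exponent 40, and the constants are far from practical. The analysis assumes an exact optimizer and uses rotation invariance, so it covers neither the greedy local search of [LCM11] nor non-Gaussian flows. The lower bounds concern general compact spaces, and particular zero-one problems may admit smaller errors.

## Appendix

### Optimality of $\mathcal S$

Let $Z(\omega)$ be the ball of radius $\omega/\sqrt m$ about the origin of $\mathbb R^m$. As $m\to\infty$, its diameter tends to zero. Both singular values of a Gaussian $2\times m$ matrix are $(1+o(1))\sqrt m$ in probability. Hence the image of $Z(\omega)$ is an ellipse converging to the disc of radius $\omega$, and its maximizers in the various directions converge uniformly.

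Below, $\omega$ is large and $m$ is then taken large enough to make these errors $o(1/\omega)$. We treat the ellipses as discs, since every inequality has room for such errors. Different summands in a construction occupy orthogonal blocks of coordinates. Both constructions have diameter at most 3 and $W=\omega+O(1)$.

**Proof of Theorem 2, Statement 1** Let $X=\{e,-e\}+Z(\omega)$, where $e$ is a unit vector. Then $O$ is the union of two discs of radius $\omega$ with centers $\pm a$, where $a=Ae$. With constant probability $\|a-(1,-1)\|\le0.1$. Let $\nu$ be the unit vector with positive coordinates that is orthogonal to $a$.

The point $\omega\nu$ lies in $\bar O$. Its distance from $O$ is
$$\sqrt{\omega^2+\|a\|^2}-\omega\ge\frac1{2\omega}.$$

The point $\sqrt{\omega^2-\|a\|^2}\,\nu=\omega\nu-O(1/\omega)$ is feasible. For a unit weight vector $\lambda$, an optimal cost is $a+\omega\lambda$ with $\langle\lambda,a\rangle\ge0$, or $-a+\omega\lambda$ with $\langle\lambda,a\rangle\le0$. In the first case $\lambda_2\le\nu_2$, so the second coordinate is at most $\omega\nu_2-0.9$. In the second case the first coordinate is likewise at most $\omega\nu_1-0.9$. The error is therefore at least $1/2$. ∎

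**Proof of Theorem 2, Statement 2** Let $H$ be a set of $\lceil1/\Pr[N(0,1)>\omega]\rceil$ orthonormal vectors. Put $\alpha=200/\omega^2$ and
$$X_t=(1-t)H+t\,Z(39\omega/40).$$
Let $\Sigma$ be the sphere of radius $2\alpha$ in dimension $\ell=\lfloor(\omega/4800)^2\rfloor$, and let $\sigma^*$ be uniform on $\Sigma$. Define
$$X=\big((X_0\cup X_{2\alpha})+\Sigma\big)\ \cup\ \big(X_\alpha+2\sigma^*\big).$$
Call the first part *visible* and the second part *hidden*. By rotation invariance, $W$ does not depend on $\sigma^*$.

*The hidden part is not found.* Up to a constant, a call maximizes $\langle a,x\rangle-\lambda\|x\|^2$ with $\lambda\ge0$. Let $a_\Sigma$ be the block of $a$ corresponding to $\Sigma$.

A point of $X_\alpha$ is the midpoint of a point of $X_0$ and a point of $X_{2\alpha}$, each at distance at most $2\alpha$ from it. Complete these two points by the best element of $\Sigma$. The average of their values exceeds the value of the corresponding hidden point by at least
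$$2\alpha\|a_\Sigma\|-2\langle a_\Sigma,\sigma^*\rangle+\lambda\,(16\alpha^2-4\alpha^2-4\alpha^2).$$
This is nonnegative unless $\cos(a_\Sigma,\sigma^*)>1/2$. For a fixed call, the standard bound on spherical caps gives that event probability at most $e^{-\ell/8}$.

Let the optimizer break ties in favor of visible points, by a rule independent of $\sigma^*$. With probability $1-o(1)$, a strategy making at most $e^{\ell/16}$ calls then behaves exactly as it does on the visible part alone. That run is independent of $\sigma^*$, so almost surely it outputs no hidden point.

*The hidden part is needed.* Define the *height* and the *position* of a cost to be its components along $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$. For fixed $a$ we have $|H|\Pr[N(0,1)>\omega+a/\omega]\to e^{-a}$. So, with probability bounded below, one vector $v\in H$ has height in $[\omega,\omega+1/\omega]$ and all the others have height at most $\omega-10/\omega$.

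Since $\alpha\omega/40=5/\omega$, every point of $X_{2\alpha}$ then has height at most $\omega-9/\omega$. Thus every point of $X_0\cup X_{2\alpha}$ other than $v$ has height at most $\omega-9/\omega$.

The image of $X_\alpha$ contains the disc of radius $195/\omega$ about $(1-\alpha)Av$. Consider its two boundary points at angle $0.1$ from the top. Both have height at least $\omega-6/\omega$. One of them, say $o$, differs from $Av$ in position by at least $19/\omega$.

For any cost $o'$,
$$\max_j\,(o_j-o'_j)=\frac{\mathrm{height}(o)-\mathrm{height}(o')+|\mathrm{position}(o)-\mathrm{position}(o')|}{\sqrt2}.$$
This is at least $12/(\sqrt2\,\omega)$ for $o'=Av$. It is at least $3/(\sqrt2\,\omega)$ for the cost of every other point of $X_0\cup X_{2\alpha}$.

Finally, with probability $1-o(1)$ the block of $A$ acting on $\Sigma$ has norm at most $2\sqrt\ell$. Restoring this block changes cost differences by at most $12\alpha\sqrt\ell\le1/(2\omega)$. So with constant probability the whole visible part has error at least $1/\omega$. Averaging over $\sigma^*$ gives a fixed $X$ on which the strategy has this error with constant probability. ∎
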